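\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Non-compact minimax theorems]{Short proofs of two non-compact minimax theorems for generalized convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J35, 26B25, Secondary 46E15}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Bachir's two-function minimax theorem under the Simons-like inequality. It comes down to expanding one square, and it uses no separation theorem, no compactness and no density argument. We also give an elementary proof of his minimax theorem for pseudocompact spaces, and an application to pointwise weakly null sequences.
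\end{abstract}

\maketitle
{\bf Keywords:} Minimax theorem, alternative theorem, $t$-convexlike function, Simons-like inequality, pseudocompact space.

\section{Introduction}

Consider a real function $f$ on a product $X\times Y$ of nonempty sets, and a number $t\in(0,1)$. One calls $f$ \emph{$t$-convexlike on $X$} when any two points $x,z\in X$ admit a point $w\in X$ with
\[
f(w,\cdot)\leq (1-t)f(x,\cdot)+tf(z,\cdot)\quad\text{on } Y.
\]
Exchanging the variables and reversing the inequality defines \emph{$t$-concavelike on $Y$}. The phrase ``$f$ is bounded on $X$'' means that each $f(\cdot,y)$ is bounded, by a constant that may depend on $y$.

Building on the theorems of Fan \cite{Fan} and K\"onig \cite{Ko}, Simons \cite{Si81} proved that
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y) \tag{$\bullet$}
\]
when $X$ is compact, $f$ is lower semicontinuous and $t$-convexlike on $X$, $g$ is $t$-concavelike on $Y$, and $f\leq g$. Bachir \cite{Ba} obtained $(\bullet)$ in two settings where $X$ carries no topology. Our purpose is to give simpler proofs of his results. Theorem~\ref{main}, Corollary~\ref{equiv} and Theorem~\ref{pseudo} below have the same numbers as in \cite{Ba}.

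\medskip
\noindent{\bf A. The theorem with the Simons-like inequality.}
In the main theorem of \cite{Ba}, the topological hypotheses give way to the \emph{Simons-like inequality}:
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in Y}\limsup_\alpha f(x_\alpha,y)
\quad\text{for all nets $(x_\alpha)$ in $X$.} \tag{$\bullet\bullet$}
\]
The original proof describes the positive cone of $\ell^\infty(X)^*$ and obtains a mean on $X$, each time by the Hahn--Banach theorem (compare Cassese \cite{Cas}). It then approximates this mean in the weak$^*$ topology by finitely supported ones, and moves their weights into a dense set to which $t$-convexlikeness applies.

A net is available as soon as one can handle finitely many points of $Y$ at a time, so a finite theorem of the alternative is enough. Finite statements of this kind are well known from the compact case; see \cite{Je,St}, the short proofs in \cite{BZ,Ka} and the survey \cite{FKK}. The usual argument shows, by density of the admissible weights, that a certain subset of $\R^n$ has convex closure, separates this closure from an orthant, and checks the signs of the normal vector. We replace these steps by the single estimate
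\[
d\leq(1-s)^2d+s^2M\qquad(s=t,\,t^2,\,t^3,\dots),
\]
where $d$ is the infimum of a sum of squared positive parts. The estimate forces $d=0$. It needs only arbitrarily small weights, rather than a dense set of them, and it does not need the infimum to be attained.

The ingredients are classical. Squared positive parts appear in Nikaid\^o's proof of the minimax theorem \cite{Ni} and in its recent simplification by Calder \cite{Cal}, who differentiates at a minimum point on a compact convex set. The estimate itself is the one behind Blackwell's approachability theorem \cite{Bl}, with the negative orthant as target, as in \cite{HM}. Our contribution is to observe that it applies directly to $t$-convexlike functions and does all the work in Bachir's theorem.

\medskip
\noindent{\bf B. The theorem for pseudocompact spaces.}
In the second theorem of \cite{Ba}, the space $Y$ is \emph{pseudocompact}: all continuous real functions on it are bounded. The original proof relies on a Grothendieck-type theorem \cite{Wh}, by which the weak and pointwise topologies agree on bounded, pointwise compact subsets of $\mathcal C(Y)$. We use instead a short lemma on convex sets of functions (Lemma~\ref{slice}), modelled on the inductive step of Pt\'ak's combinatorial lemma \cite{Pt}. It turns a failure of $(\bullet)$ into a triangular pattern of values, which the hypotheses exclude. The link between such patterns and minimax theorems goes back to Young \cite{Yo}, Simons \cite{Si72b} and De Wilde \cite{DW}; see Holzman \cite{Ho} for win-lose games.

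\medskip
Section~\ref{S2} contains the remaining definitions and Section~\ref{S3} the alternative theorem. The minimax theorems are proved in Section~\ref{S4}, and Section~\ref{S5} gives an application. No result from the works cited above is used in the proofs.

\section{Generalized convexity and concavity}\label{S2}

The following notions come from Stefanescu \cite{St}, and their names from Ruiz Gal\'an \cite{RG}.

\begin{definition}
Let $f,g:X\times Y\to\R$.

$(i)$ The function $f$ is infsup-convex on $X$ if every $\psi\in\conv\{f(x,\cdot):x\in X\}$ satisfies $\sup_Y\psi\geq\inf_{x\in X}\sup_{y\in Y}f(x,y)$.

$(ii)$ The function $g$ is supinf-concave on $Y$ if every $\Psi\in\conv\{g(\cdot,y):y\in Y\}$ satisfies $\inf_X\Psi\leq\sup_{y\in Y}\inf_{x\in X}g(x,y)$.
\end{definition}

We need only one property of $t$-convexlike functions.

\medskip
\noindent{\bf Fact 1.} {\it If $f$ is $t$-convexlike on $X$, then it is $t^k$-convexlike on $X$ for all $k\geq1$.}

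\begin{proof}
If $f(w,\cdot)\leq(1-t^k)f(x,\cdot)+t^kf(z,\cdot)$, then the definition, applied to $x$ and $w$, gives $w'\in X$ with
\[
f(w',\cdot)\leq(1-t)f(x,\cdot)+tf(w,\cdot)\leq(1-t^{k+1})f(x,\cdot)+t^{k+1}f(z,\cdot).\qedhere
\]
\end{proof}

\section{A finite alternative theorem}\label{S3}

For a finite set $F$, we give $\R^F$ its Euclidean structure and the coordinatewise order, and we write $a^+=\max(a,0)$. Note that $a\leq b$ implies $\|a^+\|\leq\|b\|$.

\begin{theorem}\label{alt}
Let $f:X\times Y\to\R$ be bounded on $X$ and $t$-convexlike on $X$ for some $t\in(0,1)$, and let $r\in\R$. Then exactly one of the following holds:

$A_1)$ some $\Psi\in\conv\{f(\cdot,y):y\in Y\}$ satisfies $\inf_X\Psi>r$;

$A_2)$ for each nonempty finite $F\subset Y$ and each $\varepsilon>0$, some $x\in X$ satisfies $f(x,\cdot)<r+\varepsilon$ on $F$.
\end{theorem}

\begin{proof}
Averaging the inequalities in $A_2)$ shows that it excludes $A_1)$. Suppose that $A_1)$ fails. Fix $F$ and put
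\[
u_x=\big(f(x,y)-r\big)_{y\in F},\qquad d=\inf_{x\in X}\|u_x^+\|^2,\qquad M=\sup_{x\in X}\|u_x\|^2<\infty.
\]
It suffices to show that $d=0$. By homogeneity, the failure of $A_1)$ gives
\begin{equation}\label{reply}
\inf_{z\in X}\langle p,u_z\rangle\leq0\quad\text{for all } p\in\R^F \text{ with } p\geq0.
\end{equation}
Let $s=t^k$ and $x,z\in X$. By Fact 1, some $w\in X$ satisfies $u_w\leq(1-s)u_x^++su_z$. Hence
\begin{equation}\label{square}
d\leq\|(1-s)u_x^++su_z\|^2\leq(1-s)^2\|u_x^+\|^2+2s(1-s)\langle u_x^+,u_z\rangle+s^2M.
\end{equation}
Take the infimum over $z$, using \eqref{reply} with $p=u_x^+$, and then the infimum over $x$:
\[
d\leq(1-s)^2d+s^2M\leq(1-s)d+s^2M.
\]
Thus $d\leq sM=t^kM$ for every $k$, and so $d=0$.
\end{proof}

\section{Minimax theorems}\label{S4}

\subsection{The theorem with the Simons-like inequality}

The main theorem now follows by indexing the points of $A_2)$ as a net.

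\begin{theorem}[Bachir \cite{Ba}]\label{main}
Let $f,g$ be real functions on a product $X\times Y$ of nonempty sets, such that:

$(i)$ $f$ is bounded on $X$ and, for some $t\in(0,1)$, $t$-convexlike on $X$;

$(ii)$ $f$ satisfies the Simons-like inequality $(\bullet\bullet)$;

$(iii)$ $g$ is supinf-concave on $Y$;

$(iv)$ $f\leq g$.

\noindent Then
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y).
\]
\end{theorem}

\begin{proof}
It suffices to bound the left side by every real number $r\geq\sup_y\inf_xg(x,y)$. By $(iv)$ and $(iii)$, every convex combination satisfies
\[
\inf_{x\in X}\sum_i\lambda_if(x,y_i)\leq\inf_{x\in X}\sum_i\lambda_ig(x,y_i)\leq r,
\]
so $A_1)$ fails. For each nonempty finite $F\subset Y$ and each $n\geq1$, Theorem~\ref{alt} therefore gives $x_{F,n}\in X$ with $f(x_{F,n},\cdot)<r+1/n$ on $F$. Direct the pairs $(F,n)$ by letting both entries increase. Then $\limsup_{(F,n)}f(x_{F,n},y)\leq r$ for every $y\in Y$, and $(ii)$ yields $\inf_x\sup_yf(x,y)\leq r$.
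\end{proof}

\begin{corollary}[Bachir \cite{Ba}]\label{equiv}
Let $f$ satisfy hypothesis $(i)$ of Theorem~\ref{main} and be supinf-concave on $Y$. Then $(\bullet\bullet)$ holds if and only if
\[
\inf_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\inf_{x\in X}f(x,y).
\]
\end{corollary}

\begin{proof}
Under $(\bullet\bullet)$, Theorem~\ref{main} with $g=f$ gives ``$\leq$'', and ``$\geq$'' always holds. Conversely, the equality implies $(\bullet\bullet)$ because $\inf_xf(x,y)\leq\limsup_\alpha f(x_\alpha,y)$.
\end{proof}

\begin{remark}
If one allows the Bolzano--Weierstrass theorem, boundedness can be removed from the three results above. It was used only to make $M$ finite. Without it, choose $x_n\in X$ such that $u_{x_n}^+$ converges to a vector $p\geq0$ with $\|p\|^2=d$. The first inequality in \eqref{square} gives $\|p\|^2\leq\|p+s(u_z-p)\|^2$ for all $z\in X$. Expanding, dividing by $s$ and letting $s=t^k\to0$, we get $\|p\|^2\leq\langle p,u_z\rangle$ for all $z$. So $d=0$ by \eqref{reply}.
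\end{remark}

\subsection{The theorem for pseudocompact spaces}

Two lemmas precede the proof. For a nonempty set $D$ of real functions on $Y$ and a set $U\subset Y$, write
\[
v(D,U)=\inf_{\psi\in D}\sup_{y\in U}\psi(y).
\]
We take $\sup\emptyset=-\infty$, so $v(D,U)>0$ implies $U\neq\emptyset$. Shrinking $D$ cannot decrease $v(D,U)$.

\begin{lemma}\label{slice}
Let $D$ be nonempty, convex and uniformly bounded. If $v(D,U)>0$, then some $\psi\in D$ satisfies $v(D,U\cap\{\psi>0\})>0$.
\end{lemma}

\begin{proof}
Put $m=v(D,U)$ and let $M$ be a uniform bound for $D$. Choose $s\in(0,1)$ with $sM<m$, and then $\psi\in D$ with $\delta:=m-(1-s)\sup_U\psi>0$. Let $V=U\cap\{\psi>0\}$. For any $\chi\in D$, the function $(1-s)\psi+s\chi\in D$ has supremum at least $m$ on $U$, and it is at most $sM<m$ on $U\setminus V$. Hence $V\neq\emptyset$ and
\[
m\leq\sup_V\big((1-s)\psi+s\chi\big)\leq(1-s)\sup_U\psi+s\sup_V\chi.
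\]
Therefore $v(D,V)\geq\delta/s>0$.
\end{proof}

The second lemma is a standard property of pseudocompact spaces.

\begin{lemma}\label{zero}
Let $h_0,h_1,\dots$ be continuous real functions on a pseudocompact space $Y$. If $h_0,\dots,h_n$ are simultaneously nonnegative at some point $y_n$ for each $n\geq1$, then all the $h_i$ are nonnegative at a common point.
\end{lemma}

\begin{proof}
The function $h=\sum_{i\geq0}2^{-i}\min\big(1,(-h_i)^+\big)$ is continuous and nonnegative, and $h(y_n)\leq2^{-n}$. It has a zero, since otherwise $1/h$ would be continuous and unbounded. Any zero of $h$ is a point as required.
\end{proof}

In \cite{Ba}, the next theorem also assumes that $Y$ is completely regular and Hausdorff, that $L$ is bounded on $X$, and that $C$ is relatively compact in $\mathcal C(Y)$ for the pointwise topology. The last condition implies $(ii)$. It holds in particular when the bounded family $\{H(x,\cdot):x\in X\}$ is equicontinuous.

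\begin{theorem}[Bachir \cite{Ba}]\label{pseudo}
Let $X$ be a nonempty set, $Y$ a nonempty pseudocompact space, and $H,L$ real functions on $X\times Y$ such that:

$(i)$ $H$ is bounded on $X\times Y$ and infsup-convex on $X$;

$(ii)$ $C:=\conv\{H(x,\cdot):x\in X\}$ lies in $\mathcal C(Y)$, and every sequence in $C$ has a pointwise cluster point in $\mathcal C(Y)$;

$(iii)$ $L$ is supinf-concave on $Y$;

$(iv)$ $H\leq L$.

\noindent Then
\[
\inf_{x\in X}\sup_{y\in Y}H(x,y)\leq\sup_{y\in Y}\inf_{x\in X}L(x,y).
\]
\end{theorem}

\begin{proof}
Suppose not. Both sides are then finite, and after adding one constant to $H$ and $L$ we may assume that
\[
r:=\sup_{y\in Y}\inf_{x\in X}L(x,y)<0<\inf_{x\in X}\sup_{y\in Y}H(x,y).
\]
By $(i)$, $v(C,Y)>0$. The map $(\psi,y)\mapsto\psi(y)$ on $C\times Y$ is bounded and $\frac12$-convexlike on $C$. Alternative $A_1)$ fails for it, since every convex combination satisfies
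\[
\inf_{\psi\in C}\sum_i\lambda_i\psi(y_i)\leq\inf_{x\in X}\sum_i\lambda_iL(x,y_i)\leq r.
\]
So, by Theorem~\ref{alt}, on each finite subset of $Y$ some $\psi\in C$ is smaller than $r/2$.

Start with $C_1=C$ and $U_0=Y$. Given a nonempty convex $C_n\subset C$ with $v(C_n,U_{n-1})>0$, Lemma~\ref{slice} provides $\psi_n\in C_n$ such that $U_n=U_{n-1}\cap\{\psi_n>0\}$ satisfies $v(C_n,U_n)>0$. Pick $y_n\in U_n$ and put
\[
C_{n+1}=\{\psi\in C:\psi(y_j)<r/2\text{ for } j=1,\dots,n\}.
\]
This is a nonempty convex subset of $C_n$, so $v(C_{n+1},U_n)>0$ and the construction continues. It gives
\[
\psi_i(y_j)>0\quad(i\leq j),\qquad\qquad\psi_i(y_j)<r/2\quad(i>j).
\]
Let $\varphi\in\mathcal C(Y)$ be a pointwise cluster point of $(\psi_i)$. Then $\varphi(y_j)\leq r/2$ for all $j$. Lemma~\ref{zero}, applied to $r/2-\varphi,\psi_1,\psi_2,\dots$, gives $y\in Y$ with $\varphi(y)\leq r/2<0$ and $\psi_i(y)\geq0$ for all $i$. This is impossible, because $\varphi(y)$ is a cluster point of $(\psi_i(y))$.
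\end{proof}

\section{Application to pointwise weakly null sequences}\label{S5}

The two lemmas also give a statement that contains both applications in \cite[Proposition~4 and Corollary~4]{Ba}. It can be derived from Simons' inequality \cite{Si72a} as well. Only here do we use two standard facts on the dual unit ball $B_{E^*}$ of a normed space: it is weak$^*$ compact, and $\|e\|=\sup_{p\in B_{E^*}}p(e)$ for all $e\in E$.

\begin{proposition}
Let $Z$ be a nonempty pseudocompact space and $E$ a real normed space. Let $f_n:Z\to E$ be uniformly bounded continuous maps with $f_n(z)\to0$ weakly for each $z\in Z$. Then $\conv\{f_n:n\geq1\}$ contains maps of arbitrarily small uniform norm.
\end{proposition}

\begin{proof}
The space $Y=Z\times(B_{E^*},w^*)$ is pseudocompact. Indeed, for $h\in\mathcal C(Y)$, the function $z\mapsto\max_p|h(z,p)|$ is continuous by compactness of $B_{E^*}$, hence bounded. Suppose that the uniform norms in question have infimum greater than some $c>0$. Let $D_n$ be the set of functions
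\[
(z,p)\mapsto p(f(z))-c,\qquad f\in\conv\{f_k:k\geq n\}.
\]
The $D_n$ are decreasing, convex, uniformly bounded subsets of $\mathcal C(Y)$, and $v(D_1,Y)>0$. Applying Lemma~\ref{slice} successively as above, we obtain $\psi_n\in D_n$ such that all the sets $\{\psi_1>0\}\cap\dots\cap\{\psi_n>0\}$ are nonempty. By Lemma~\ref{zero}, some $y\in Y$ satisfies $\psi_n(y)\geq0$ for all $n$. But $\psi_n(y)\to-c$, a contradiction.
\end{proof}

\end{document}
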